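# The Collapse Threshold of Spectral Methods for Mixtures with Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the mean separation at which spectral methods can keep the components of a mixture apart when the number of samples $n$ is proportional to the dimension $d$. For any fixed mixing weights, and log-concave components with unknown covariances of norm at most $\sigma^2$, the threshold is
$$\|\mu_i-\mu_j\|^2=\sigma^2\,(1/w_i+1/w_j)\,\bigl(1+\sqrt{d/n}\bigr).$$
Below it, we exhibit a mixture of identical Gaussians on which no spectral algorithm classifies better than chance, and which collapses under every projection of rank $o(d)$ that such an algorithm can find. A spectral algorithm may use unlimited computation and a bounded number of adaptive rounds. In each round it obtains exact means and covariances of groups of samples, or projections of all samples, with the number of groups times the number of directions being $o(n)$. Above the threshold, a one-round polynomial-time algorithm finds a projection of rank at most $2k$ that keeps all $k$ means apart, even when the covariances differ. Ordinary spectral projection does not achieve this. We prove a corresponding lower bound for low-degree tests and, for two equal weights and $d/n\to\gamma>4$, for all algorithms.

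**Keywords:** mixtures of distributions, spectral methods, lower bounds, phase transitions, log-concave distributions.

## 1 Introduction

Consider a mixture of $k$ distributions on $\mathbb R^d$ with weights $w_i$, means $\mu_i$ and unknown covariances $C_i\preceq\sigma^2I$. A spectral method uses the second moments of a sample to choose a low-dimensional subspace, and then clusters inside it. This can only work if the means stay apart in the subspace. We ask how much separation that takes, and write
$$\rho_{ij}=1/w_i+1/w_j .$$

Vempala and Wang [24] showed that for spherical Gaussians the top singular subspace of the mixture contains the means. Achlioptas and McSherry [1] treated general covariances. They proved that spectral projection removes at most $\sigma^2\rho_{ij}$ from $\|\mu_i-\mu_j\|^2$, with all quantities replaced by their empirical versions. For every set of weights, they also gave a Gaussian mixture with squared separations $\sigma^2\rho_{ij}$ whose second-moment matrix is a multiple of the identity. That example defeats one projection of the whole mixture. It does not address a method that examines well-chosen subsets of the sample, as their own recursive algorithm does. Nor does it locate the threshold for $n=O(d)$, where empirical and true variances differ by a constant factor.

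Later work refined the spectral guarantees [17, 3], and showed that higher moments allow smaller separation at the price of a higher power of $d$ in the sample size [11, 16]. Diakonikolas, Kane, Pittas and Zarifis [9] proved that efficient statistical query algorithms need nearly $d^2$ samples for equal weights and squared separation $\sigma^2k/9=\sigma^2\rho_{ij}/18$. Davis, Díaz and Wang [8] gave evidence for a similar barrier for two components. Huang and Gu [13] studied the minimax error of clustering with unknown covariances. These results do not give a sharp threshold for collapse at $n=\Theta(d)$.

A sharp spectral threshold is known for spherical Gaussians. It comes from the transition of Baik, Ben Arous and Péché [4], and for equal weights and equidistant means it is $\sigma^2\rho_{ij}\sqrt{d/n}$; see Banks et al. [6]. Unconditional lower bounds in spiked models are known for tests that see only eigenvalues [19, 20], and for algorithms that make few matrix–vector products [23]. They do not cover an algorithm that holds entire covariance matrices of subsets of its choice.

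Here we show that the threshold for unknown covariances is exactly the sum of the two quantities, $\sigma^2\rho_{ij}+\sigma^2\rho_{ij}\sqrt{d/n}$, for all fixed weights and every limiting ratio $d/n$. Our main result is the lower bound. It is unconditional, and it covers a bounded number of rounds of adaptive splitting and projection with arbitrary computation in between. For a common covariance, spiked matrix theory suggests that this value is attainable. For unequal covariances the projection of [1] can need a squared separation larger by a factor approaching $1+\sqrt{d/n}$, and we give a different projection that attains the threshold.

Our threshold concerns collapse. Classifying every sample correctly needs an additional concentration term, which we do not study.

## 2 Our Techniques and Results

Throughout, $k\ge2$ and the positive weights $w_i$ are fixed, and we scale so that $\sigma=1$. We let $n\to\infty$ with
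$$d/n\to\gamma\in(0,\infty),\qquad \lambda=1+\sqrt\gamma .$$
The samples are the columns of a $d\times n$ matrix $X$, and $X_S$ consists of the columns in $S$. Projections are orthogonal. We write "whp" for "with probability tending to 1", and $K$ for constants independent of $n$.

### 2.1 Spectral Algorithms

A *spectral algorithm* maintains a partition of $\{1,\dots,n\}$ into cells, initially a single cell. It runs for $O(1)$ rounds, each of one of two kinds.

- **Moment round.** It refines the partition, and receives $X_S\mathbf 1$ and $X_SX_S^T$ for every cell $S$.
- **Projection round.** It names some vectors $u\in\mathbb R^d$, and receives $X^Tu$ for each.

It may use at most $m$ cells and $R$ vectors in total, where $m(R+1)=o(n)$. Its choices and its output are arbitrary, possibly randomized, functions of what it has received.

The recursive algorithm of [1] is of this form. So is spectral projection followed by a bounded number of Lloyd steps, or of steps that filter samples by their projections and recompute the covariance. The model does not provide nonlinear features of individual samples, such as all $n$ norms.

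### 2.2 The Threshold

Let $r=k-1$. Project the $i$-th basis vector of $\mathbb R^k$, scaled by $w_i^{-1/2}$, onto the hyperplane orthogonal to $(\sqrt{w_1},\dots,\sqrt{w_k})$. This gives $\zeta_1,\dots,\zeta_k\in\mathbb R^r$ with
$$\sum_iw_i\zeta_i=0,\qquad \sum_iw_i\zeta_i\zeta_i^T=I,\qquad \|\zeta_i-\zeta_j\|^2=\rho_{ij}.$$
Let $V$ be a uniformly random $d\times r$ matrix with orthonormal columns. For $a>0$ and $0<\nu\le1$, let $\mathcal M(a,\nu)$ be the Gaussian mixture with weights $w_i$ and
$$\mu_i=\sqrt a\,V\zeta_i,\qquad C_i=I-(1-\nu)VV^T .$$
Thus $\|C_i\|=1$ and $\|\mu_i-\mu_j\|^2=a\rho_{ij}$. The limiting case $a=1$, $\nu=0$ is a centered version of the example in [1]. Let $J_i$ be the set of samples with label $i$.

**Theorem 1.** *Let $1\le a+\nu<\lambda$. Suppose that a spectral algorithm, run on $n$ samples from $\mathcal M(a,\nu)$, outputs a projection $P$ of rank $o(d)$ and a set $J$ of samples. Then*
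$$\|PV\|_F=o_P(1)\qquad\text{and}\qquad |J\cap J_i|=w_i|J|+o_P(n)\ \text{ for all } i. \tag{1}$$

So the projected means all tend to zero, and $J$ is no better than a random set. Every $a<\lambda$ admits a suitable $\nu$. The next theorem shows that the constant $\lambda$ is exact.

**Theorem 2.** *For every $\lambda'>\lambda$ there is a one-round, polynomial-time spectral algorithm with the following property. Given $n$ samples from any mixture of log-concave distributions with weights $w_i$ and covariances $C_i\preceq I$, it outputs a projection $P$ of rank at most $2k$ such that whp, for all $i\ne j$,*
$$\|P(\mu_i-\mu_j)\|^2\ \ge\ \min\{1,2/\lambda'\}\,\bigl(\|\mu_i-\mu_j\|^2-\lambda'\rho_{ij}\bigr).$$

For $\lambda'\le2$ this reads $\|(I-P)(\mu_i-\mu_j)\|^2\le\lambda'\rho_{ij}$. That is the perturbation bound of [1], now for the true means and with the best possible constant. For many equal weights the transition is abrupt: at any fixed factor above the threshold, the projected means are already $\Omega(\sqrt k)$ apart.

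Two further results apply outside the spectral model.

**Theorem 3.** *Let $1\le a+\nu<\lambda$. There are $c,K>0$ such that, for large $n$, every polynomial $f$ of degree at most $cn$ satisfies $|\mathbf Ef(X)|\le K(\mathbf Ef(X_0)^2)^{1/2}$. Here $X$ is a sample from $\mathcal M(a,\nu)$, the expectation includes $V$, and $X_0$ has independent $N(0,1)$ entries.*

Such a bound is the usual low-degree evidence that no efficient algorithm can reliably detect the mixture [12, 5]. It is not a proof of that statement. In one case we can remove all restrictions.

**Theorem 4.** *Let $k=2$, $w_1=w_2=1/2$, $\gamma>4$, $\nu<1$ and $3\le a/(1-\nu)<\lambda$. Then (1) holds for every projection $P$ of rank $o(d)$ and every set $J$ computed from $X$ in any way.*

Again every $a<\lambda$ admits a suitable $\nu$.

To prove Theorem 1 we compare the mixture with the single Gaussian of the same covariance. For that Gaussian, even the full sample yields a direction correlated with $V$ only with probability $e^{-\Omega(n)}$. The two distributions are far apart, but the answers to a spectral algorithm are unchanged by a large group of rotations that mix the samples. Averaging over this group reduces the likelihood ratio to $e^{o(n)}$, and we show that this persists from round to round.

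To prove Theorem 2 we replace a high power of the empirical second-moment matrix by an unbiased estimator of the same power of the true one. Its noise grows by a factor of at most $\lambda$ per power, whatever the covariances are.

## 3 Results for Gaussian and Log-Concave Mixtures

A centered log-concave $y\in\mathbb R^q$ with covariance at most $I$ is the image of an isotropic log-concave vector under a linear contraction. The following facts therefore hold uniformly over such $y$, as $q\to\infty$.

- **(F1)** $\mathbf E\langle u,y\rangle^8\le K\|u\|^8$, by Borell's lemma. Hence $\mathbf E\|y\|^8\le Kq^4$.
- **(F2)** $\|y\|^2\le q+o_P(q)$, by the thin-shell theorem [14].
- **(F3)** For $N=\Theta(q)$ independent copies, whp $\|N^{-1}\sum_ty_ty_t^T-\mathbf Eyy^T\|\le K(\sqrt{q/N}+q/N)$, with $K$ absolute [2].

### 3.1 Unbiased Powers

In this subsection we assume $\|\mu_i\|\le\Lambda$ for a constant $\Lambda$. Let $x$ be a sample and $M=\mathbf Exx^T$. Then $\|M\|\le1+\Lambda^2$, and at most $k$ eigenvalues of $M$ exceed 1.

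For a batch of $N=\Theta(d)$ samples, let $\hat M=N^{-1}\sum_tx_tx_t^T$ and $Z=\hat M-M$. For a fixed projection $E$ of rank at most $q=\Theta(d)$, whp
$$\|EZE\|\le K(\sqrt{q/N}+q/N), \tag{2}$$
where $K$ depends only on $\Lambda$ and the weights. To see this, condition on the labels, and apply (F3) to each component and (F2) to its normalized centered sum, which is log-concave. In particular, $\|Z\|=O(1)$ whp.

**Lemma 1.** *Uniformly over deterministic vectors $u,v$ and matrices $B$ of bounded norm, and for each fixed $e\ge0$,*
$$u^TZv=o_P(1), \tag{3}$$
$$u^TZBZv=N^{-1}\mathbf E\bigl[\langle u,x\rangle\langle v,x\rangle\,x^TBx\bigr]+o_P(1), \tag{4}$$
$$\|M^eZv\|^2\le(d/N)\,\|M^{1/2}v\|^2+o_P(1). \tag{5}$$

*Proof.* The variable in (3) has mean zero and variance $O(1/N)$.

For (4), let $\xi_t=\langle u,x_t\rangle x_t-Mu$ and $\xi'_t=\langle v,x_t\rangle x_t-Mv$. These vectors are centered, and by (F1) their covariances have bounded norm. The left side of (4) is $N^{-2}\sum_{t,t'}\xi_t^TB\xi'_{t'}$. Each term with $t\ne t'$ has second moment $O(d)$, and terms on different unordered pairs are uncorrelated. Their contribution therefore has second moment $O(d/N^2)$. The diagonal contribution has variance $O(d^2/N^3)$ by (F1), and its mean is the stated one up to $O(1/N)$.

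For (5), take $B=M^{2e}$ in (4). If $E$ projects onto the top $k$ eigenvectors of $M$, then $x^TBx\le\|x\|^2+K\|Ex\|^2$. By (F1) and (F2), $(x^TBx/d-1)_+\to0$ in $L^2$. So the expectation in (4) is at most $d\,v^TMv+o(d)$. □

By conditioning, the lemma also applies when $u,v,B$ are independent of $Z$ and bounded whp.

Now take $m$ disjoint batches of size $N$ and an integer $\ell<m$, where $\ell$ and $m$ are constants. With $(m)_j=m(m-1)\cdots(m-j+1)$, define the symmetric matrix
$$U=\frac1{(m)_\ell}\sum_{b_1,\dots,b_\ell\ \text{distinct}}\hat M_{b_1}\cdots\hat M_{b_\ell}.$$
Products over distinct samples were used to estimate spectra by Kong and Valiant [15]. Sums over self-avoiding walks reach sharp thresholds in other planted models [12].

**Lemma 2.** *Suppose $d/(N(m-\ell))\le\gamma_1$, and let $\lambda_1=1+\sqrt{\gamma_1}$. Uniformly over deterministic $u,v$ of bounded norm, $v^T(U-M^\ell)u=o_P(1)$ and*
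$$\|(U-M^\ell)u\|^2\le\sqrt{\gamma_1}\sum_{t=1}^\ell\lambda_1^{2t-1}\,u^TM^{2(\ell-t)+1}u+o_P(1).$$

*Proof.* For a sequence $b=(b_1,\dots,b_j)$ of distinct batches and exponents $e=(e_0,\dots,e_j)$, put
$$W_{b,e}=M^{e_0}Z_{b_1}M^{e_1}\cdots Z_{b_j}M^{e_j}.$$
Expanding $\hat M_b=M+Z_b$ gives
$$U-M^\ell=\sum_{j=1}^\ell\frac1{(m)_j}\sum_{|b|=j}\ \sum_{e_0+\dots+e_j=\ell-j}W_{b,e},$$
where the exponents are nonnegative integers. This sum has boundedly many terms, so the first claim follows from (3).

We next show that $\langle W_{b,e}u,W_{b',e'}v\rangle=o_P(1)$ uniformly whenever $b\neq b'$, by induction on the total length. If some batch occurs in only one of the sequences, apply (3) to it.

Otherwise $b'$ is a rearrangement of $b$. Let $b_j=b'_t$ be the last entry of $b$. The inner product has the form $\tilde u^TZ_{b_j}BZ_{b_j}\tilde v$, where $\tilde u,\tilde v,B$ are independent of that batch. Here $B=W^TW'$ for words $W,W'$ on the prefixes $(b_1,\dots,b_{j-1})$ and $(b'_1,\dots,b'_{t-1})$. These prefixes differ, so by induction $x^TBx/d=o_P(1)$ for a fresh sample $x$. On the whp event that $\|B\|\le K$, this variable is dominated by $K\|x\|^2/d$, which is bounded in $L^4$. Hence $\mathbf E_x(x^TBx/d)^2=o_P(1)$. Now (4) and Cauchy–Schwarz complete the induction.

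It remains to bound the terms with $b=b'$. Let $c_t=u^TM^{2(\ell-t)+1}u$. Applying (5) $j$ times gives
$$\|W_{b,e}u\|^2\le(d/N)^jc_t+o_P(1),\qquad t=\ell-e_j.$$
There are $\binom{t-1}{j-1}$ exponent sequences with a given $t$, and $(d/N)^j/(m)_j\le\gamma_1^j$. So, up to $o_P(1)$,
$$\|(U-M^\ell)u\|^2\le\sum_j\gamma_1^j\Bigl(\sum_t\tbinom{t-1}{j-1}\sqrt{c_t}\Bigr)^2\le\sum_j\gamma_1^{j/2}\sum_t\tbinom{t-1}{j-1}\lambda_1^tc_t .$$
The second step is Cauchy–Schwarz, using $\sum_{t\ge j}\binom{t-1}{j-1}\lambda_1^{-t}=\gamma_1^{-j/2}$. Finally, $\sum_j\binom{t-1}{j-1}\gamma_1^{j/2}=\sqrt{\gamma_1}\,\lambda_1^{t-1}$. □

### 3.2 The Projection

Fix $\alpha\in(0,1/2)$, $\gamma_1$, $\tau$ and $\tau'$ so that
$$\gamma/(1-2\alpha)<\gamma_1,\qquad \lambda_1=1+\sqrt{\gamma_1}<\tau<\tau'<\lambda'.$$
The constants $L$, $\ell$ and $m$ are then chosen sufficiently large, in this order.

**Project**$(X)$:

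1. Let $P_0$ project onto the top $k$ left singular vectors of the first $\alpha n$ samples. Replace every other sample $x$ by $(I-P_0)x$.
2. Split the next $(1-2\alpha)n$ samples into $m$ equal batches and form $U$. Let $\Pi$ project onto the eigenvectors of $U$ whose eigenvalues exceed $\tau^\ell$ in absolute value.
3. Split the last $\alpha n$ samples into $L$ equal batches and form $F=\Pi\hat M'_1\cdots\hat M'_L\Pi$. Let $P_1$ project onto its top $k$ left singular vectors, omitting those with singular value zero.
4. Return the projection $P$ onto the sum of the ranges of $P_0$ and $P_1$.

Only the second-moment matrices of a fixed partition are used, so one moment round suffices. After that, the algorithm performs a bounded number of matrix products and decompositions.

*Proof of Theorem 2.* We follow the steps in order.

*Step 1.* Theorem 1 of [1] shows that the empirical statistics of any labeled sample satisfy $\|(I-P_0)\bar\mu_i\|^2\le\max_j\|\bar C_j\|/\bar w_i$. By (F2) and (F3), it follows that whp $\|(I-P_0)\mu_i\|\le\Lambda$, where $\Lambda$ depends only on $\alpha$, $\gamma$ and the weights. Condition on such a $P_0$. Then Section 3.1 applies to the projected mixture, and the hypothesis of Lemma 2 holds for large $m$ and $n$.

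Fix $i\ne j$, and write $\delta=(I-P_0)(\mu_i-\mu_j)$ and $\rho=\rho_{ij}$. Cauchy–Schwarz gives $\delta\delta^T\preceq\rho M$. Thus $\delta$ lies in the range of $M$, and with the inverse taken on that range,
$$\delta^TM^{-1}\delta\le\rho. \tag{6}$$

*Step 2: $\Pi$ has small rank.* Let $u$ lie in the span of the eigenvectors of $M$ with eigenvalues at most $\lambda_1$. By Lemma 2,
$$\|\Pi u\|^2\le\tau^{-2\ell}\|Uu\|^2\le\kappa^2\|u\|^2+o_P(1),\qquad \kappa^2=(1+\ell\sqrt{\gamma_1})(\lambda_1/\tau)^{2\ell}. \tag{7}$$
The error is uniform, and $\|\Pi u\|\le\|u\|$, so we may sum over an eigenbasis of $M$. This gives $\operatorname{rank}\Pi\le2\kappa^2d$ whp. Note that $\kappa\to0$ as $\ell\to\infty$.

*Step 2: $\Pi$ retains $\delta$.* For $s>\tau'$, put $h=\lambda_1/s$ and
$$\omega(s)=\frac{\sqrt{\gamma_1}\,h}{1-h^2},\qquad \psi(s)=\frac1{1+\omega(s)}.$$
For $s\le\tau'$, put $\omega(s)=\psi(s)=0$. Let $z=\psi(M)\delta$ and $u=M^{-\ell}z$. Lemma 2 gives
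$$\|\delta-Uu\|^2\le\|\delta-z\|^2+z^T\omega(M)z+o_P(1)=\|\delta\|^2-\delta^T\psi(M)\delta+o_P(1).$$
Moreover, $\|(I-\Pi)Uu\|\le\tau^\ell\|u\|\le(\tau/\tau')^\ell\|\delta\|$. By the triangle inequality,
$$\|\Pi\delta\|^2\ge\delta^T\psi(M)\delta-3(\tau/\tau')^\ell\|\delta\|^2-o_P(1). \tag{8}$$
Let $c_1=\min\{1,2/\lambda_1\}$. For $s>\tau'$ we have
$$\psi(s)\ge(1-h)\frac{1+h}{1+\sqrt{\gamma_1}\,h}\ge c_1(1-h).$$
So $\psi(s)\ge c_1(1-\tau'/s)$ for all $s>0$, and (6) yields
$$\delta^T\psi(M)\delta\ge c_1(\|\delta\|^2-\tau'\rho). \tag{9}$$

*Step 3.* Write
$$F-\Pi M^L\Pi=\sum_{t=1}^L(\Pi\hat M'_1\cdots\hat M'_{t-1})\,Z'_t\,(M^{L-t}\Pi).$$
In each term, the outer factors are independent of $Z'_t$. Whp they have rank at most $2\kappa^2d$ and norms bounded independently of $\ell$. Apply (2), with $E$ projecting onto the sum of the row space of the left factor and the column space of the right one. Once $\ell$ is large in terms of $L$, this gives $\|F-\Pi M^L\Pi\|\le1$ whp.

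At most $k$ eigenvalues of $\Pi M^L\Pi$ exceed 1. Hence $\|(I-P_1)F\|\le2$, and so $\|(I-P_1)\Pi M^{L/2}\|^2\le3$. Split $\delta$ according to whether the eigenvalues of $M$ exceed $\lambda_1$, and use (7) on the lower part. This gives
$$\|(I-P_1)\Pi\delta\|\le\bigl(\sqrt3\,\lambda_1^{-L/2}+\kappa\bigr)\|\delta\|+o_P(1). \tag{10}$$

*Step 4.* We have $\|P_1\delta\|^2=\|\Pi\delta\|^2-\|(I-P_1)\Pi\delta\|^2$ and $\|\delta\|\le2\Lambda$. For large $L$ and $\ell$, (8)–(10) therefore give $\|P_1\delta\|^2\ge c_1(\|\delta\|^2-\lambda'\rho)$ whp. The left side is nonnegative, so we may replace $c_1$ by $\min\{1,2/\lambda'\}\le c_1$. The theorem follows from
$$\|P(\mu_i-\mu_j)\|^2\ge\|P_0(\mu_i-\mu_j)\|^2+\|P_1\delta\|^2.\qquad\square$$

**Remark.** Step 1 alone does not reach the threshold. Mix $N(0,I-vv^T)$, for a unit vector $v$, with a point mass at $hv$. Then $v$ is an eigenvector of $XX^T/n$, with eigenvalue tending to $w_2h^2$. The top two eigenvalues on $v^\perp$ tend to the Marchenko–Pastur edge $(\sqrt{w_1}+\sqrt\gamma)^2$. So whp the rank 2 spectral projection sends both means to zero whenever $h^2<w_1(\sqrt{w_1}+\sqrt\gamma)^2\rho_{12}$. As $w_1\to1$, the coefficient of $\rho_{12}$ tends to $\lambda^2$.

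## 4 Lower Bounds

Let $s=a+\nu$ and $\theta=s-1$. In Theorems 1 and 3 we have $0\le\theta<\sqrt\gamma$.

Let $\mathbb P$ be the joint law of $(V,X)$ for $\mathcal M(a,\nu)$, and put $Y=V^TX$. The columns of $Y$ are independent, with density
$$p=\sum_iw_iN(\sqrt a\,\zeta_i,\nu I_r),$$
which has mean zero and covariance $sI$. The part of $X$ orthogonal to $V$ is standard Gaussian. Let $\mathbb G$ be the law obtained by replacing $p$ with $g=N(0,sI_r)$. Let $\mathbb Q$ be the law of a matrix with independent $N(0,1)$ entries.

If $V'$ is an independent copy of $V$, then $Q=V^TV'$ has density [10]
$$O(d^{r^2/2})\det(I-Q^TQ)^{(d-2r-1)/2}\ \le\ O(d^{r^2/2})\,e^{-(d-2r-1)\|Q\|_F^2/2} \tag{11}$$
on $\{\|Q\|<1\}$.

### 4.1 A Single Gaussian

It is known that a rank-one spike with $\theta<\sqrt\gamma$ cannot be reliably detected [20, 22]. We need an exponential bound for estimation, which we derive by the conditioned second moment method of [6, 22].

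**Lemma 3.** *For every $\eta>0$ there is $c>0$ such that every projection $P=P(X)$ of rank $o(d)$ satisfies $\mathbb G[\|PV\|_F\ge\eta]\le e^{-cn}$ for large $n$.*

*Proof.* If $\|PV\|_F\ge\eta$, some column $v$ of $V$ has $\|Pv\|\ge\eta/\sqrt r$. The unit sphere in the range of $P$ has a $1/2$-net of size $e^{o(n)}$. A random point $u$ of this net then has $|\langle u,v\rangle|\ge\eta/(2\sqrt r)$ with probability at least $e^{-o(n)}$.

After renaming $\eta$, it thus suffices to bound $\mathbb G[|\langle u,v\rangle|\ge\eta]$ uniformly over $u=u(X)$ with $\|u\|\le1$. Conditioning on the other columns of $V$, and on the coordinates of the samples along them, reduces us to $r=1$.

The likelihood ratio with respect to $\mathbb Q$, given $v$, is
$$L_v=(1+\theta)^{-n/2}\exp\Bigl(\frac{\theta}{2(1+\theta)}\|X^Tv\|^2\Bigr).$$
Let $\tilde L_v=L_v\mathbf 1\{\|X^Tv\|^2\le(1+\theta+\epsilon)n\}$. For fixed $\epsilon>0$, the discarded event has probability $e^{-\Omega(n)}$ under $\mathbb G$. We claim that, with $q=\langle v,v'\rangle$,
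$$\mathbf E_{\mathbb Q}\tilde L_v\tilde L_{v'}\le\exp\bigl(n(\theta^2q^2/2+\epsilon)\bigr). \tag{12}$$

Take $\beta\in[0,\theta]$ with $z=\beta|q|<1$, and let $h=(\theta-\beta)/(1+\beta)$. Then $\frac\theta{1+\theta}=\frac\beta{1+\beta}+\frac h{1+\theta}$. Bound the second part of each exponent using the truncation, and integrate the first part exactly. This gives
$$n^{-1}\log\mathbf E_{\mathbb Q}\tilde L_v\tilde L_{v'}\le\epsilon+h-\log(1+h)-\tfrac12\log(1-z^2).$$
By the intermediate value theorem, we can choose $\beta$ so that $h=z^2/(1-z^2)$. The right side is then $\epsilon+h-\frac12\log(1+h)\le\epsilon+h(1+h)/2$. Since $\theta\ge\beta(1+h)$, we also have $\theta^2q^2\ge z^2(1+h)^2=h(1+h)$. This proves (12).

Given $X$, let $\pi$ be the measure $\tilde L_v\mathbf 1\{|\langle u,v\rangle|\ge\eta\}\,dv$, where $dv$ is the uniform probability on the sphere. Write $|\pi|$ for its mass. Then
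$$\iint q^2\,d\pi\,d\pi=\Bigl\|\int vv^Td\pi\Bigr\|_F^2\ge\eta^4|\pi|^2,$$
so the pairs with $q^2\ge\eta^4/2$ have mass at least $\eta^4|\pi|^2/2$. By (12),
$$(\mathbf E_{\mathbb Q}|\pi|)^2\le2\eta^{-4}\,\mathbf E_{v,v'}\bigl[\mathbf 1\{q^2\ge\eta^4/2\}\,e^{n(\theta^2q^2/2+\epsilon)}\bigr].$$
By (11) and $\theta^2<\gamma$, this is $e^{-\Omega(n)}$ when $\epsilon$ is small. Finally, $\mathbf E_{\mathbb Q}|\pi|$ is the probability to be bounded, outside the discarded event. □

### 4.2 Spectral Algorithms

Fix a spectral algorithm and its random choices, and give it $X\mathbf 1$ and $XX^T$ at the start. At any stage, let $\mathcal T$ be the transcript of its queries and answers.

For each current cell $S$, let $E_S\subseteq\mathbb R^S$ be spanned by the restrictions to $S$ of $\mathbf 1$ and of all vectors $X^Tu$ received so far. Let $\Pi$ now denote the projection of $\mathbb R^n$ onto $\bigoplus_SE_S$. Its rank is at most $m(R+1)$. Let $H$ be the group of orthogonal $n\times n$ matrices that preserve each $\mathbb R^S$ and fix each $E_S$ pointwise. Both $\Pi$ and $H$ are determined by $\mathcal T$.

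**Lemma 4.** *For $O\in H$, the inputs $X$ and $XO$ have the same transcript. If $O$ is uniform on $H$ given $(V,X)$, then $(V,XO)$ and $(V,X)$ have the same law under $\mathbb G$.*

*Proof.* Replacing $X$ by $XO$ changes no answer, and hence no query.

For the second claim we use induction. Initially $H$ is deterministic, and given $V$ the columns of $X$ are i.i.d. centered Gaussians, so the claim holds. Let $H'(X)\subseteq H$ be the group after one more round. By induction we may replace $X$ by $XO_1$, with $O_1$ uniform on $H$. We must then multiply by $O$ uniform on $H'(XO_1)$, and it suffices to show that $O_1O$ is uniform on $H$.

In a moment round, $H'$ depends only on the old transcript, so $O$ is independent of $O_1$. In a projection round, $H'(X)$ is the stabilizer in $H$ of the new rows $u^TX$. Therefore $H'(XO_1)=O_1^{-1}H'(X)O_1$, and $O_1O=O_2O_1$ with $O_2$ uniform on $H'(X)$ and independent of $O_1$. In both cases the product is uniform on $H$. □

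We measure the algorithm's progress by the following function of an $r\times n$ matrix:
$$\Delta(Y)=\|Y\Pi\|_F+\Delta_2(Y),\qquad \Delta_2(Y)^2=\sum_S\bigl\|(Y_SY_S^T)^{1/2}-\sqrt{s|S|}\,I\bigr\|_F^2 .$$
It is invariant under $H$, and $\|Y\|_F\le\sqrt{rsn}+\Delta(Y)$. The vector of singular values is 1-Lipschitz in the Frobenius norm. Hence $\Delta_2$ is 1-Lipschitz and $\Delta$ is 2-Lipschitz.

**Lemma 5.** *Fix a transcript.*

*(i) If $Y'$ has i.i.d. columns from $p$, or from $g$, then $\mathbf E\Delta(Y')\le K\sqrt{m(R+1)}$.*

*(ii) For any $Y$ and $\Gamma$ there is $O\in H$ with $\|Y-\Gamma O\|_F\le2\Delta(Y)+2\Delta(\Gamma)$.*

*Proof.* For (i), $\mathbf E\|Y'\Pi\|_F^2=rs\operatorname{rank}\Pi$. The contribution of a cell to $\Delta_2(Y')^2$ is at most $\|Y'_SY_S'^T-s|S|I\|_F^2/(s|S|)$, which has bounded expectation.

For (ii), let $A$ and $B$ be the blocks of $Y(I-\Pi)$ and $\Gamma(I-\Pi)$ on a cell $S$. Their rows lie in the complement of $E_S$ in $\mathbb R^S$, where $H$ acts as the full orthogonal group. Write $|A|=(AA^T)^{1/2}$, and $\|\cdot\|_*$ for the nuclear norm. Polar decomposition gives $\|A^TB\|_*=\||A||B|\|_*\ge\operatorname{tr}|A||B|$. Therefore
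$$\min_O\|A-BO\|_F^2=\|A\|_F^2+\|B\|_F^2-2\|A^TB\|_*\le\bigl\||A|-|B|\bigr\|_F^2 .$$
Choosing the best rotation in every cell gives
$$\|Y-\Gamma O\|_F\le\|Y\Pi\|_F+\|\Gamma\Pi\|_F+\Delta_2(Y(I-\Pi))+\Delta_2(\Gamma(I-\Pi)).$$
The claim follows because $\Delta_2$ is 1-Lipschitz. □

The next lemma is the main step. It says that while $\Delta(Y)$ is small, exponential bounds can be transferred to the mixture. Below, $Y'$ has i.i.d. columns from $p$ and is independent of everything else.

**Lemma 6.** *Suppose that at some stage $\Delta(Y)=o_P(\sqrt n)$ under $\mathbb P$. Then the following hold under $\mathbb P$.*

*(i) Every projection $P$ of rank $o(d)$ determined by $\mathcal T$ has $\|PV\|_F=o_P(1)$.*

*(ii) Every $O(1)$-Lipschitz function $F$ determined by $\mathcal T$ has $F(Y)\le\mathbf E_{Y'}F(Y')+o_P(\sqrt n)$.*

*Proof.* Choose $\epsilon=\epsilon_n\to0$ slowly enough that the event $\mathcal E=\{\Delta(Y)\le\epsilon\sqrt n\}$ holds whp under $\mathbb P$, and that $m(R+1)=o(\epsilon^2n)$. We show that for every $O(1)$-Lipschitz $F$ determined by $(V,\mathcal T)$, and every $t$,
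$$\mathbb P[\mathcal E,\ F(Y)\ge t]\ \le\ 2e^{K\epsilon n}\,\mathbb G\bigl[F(Y')\ge t-K\epsilon\sqrt n\bigr]. \tag{13}$$

The density $d\mathbb P/d\mathbb G$ is $\mathcal L(Y)=\prod_jp(y_j)/g(y_j)$, where the $y_j$ are the columns of $Y$. Since $\nu>0$, we have $\|\nabla\log(p/g)(y)\|\le K(1+\|y\|)$. Hence
$$|\log\mathcal L(Y)-\log\mathcal L(\Gamma)|\le K\bigl(\sqrt n+\|Y\|_F+\|\Gamma\|_F\bigr)\|Y-\Gamma\|_F. \tag{14}$$
By Lemma 4, the left side of (13) equals $\mathbf E_{\mathbb G}[\mathbf 1_{\mathcal E}\,\mathcal I]$, where
$$\mathcal I=\int_H\mathcal L(YO)\,\mathbf 1\{F(YO)\ge t\}\,dO .$$

Fix $(V,X)\in\mathcal E$, and draw a fresh $\Gamma$ with i.i.d. columns from $g$. By Lemma 5(i), $\Delta(\Gamma)\le\epsilon\sqrt n$ with probability at least $1/2$. In that case Lemma 5(ii) puts $Y$ within $4\epsilon\sqrt n$ of the orbit $\Gamma H$. Both matrices have norm $O(\sqrt n)$, so (14) and the invariance of $dO$ give
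$$\mathcal I\le e^{K\epsilon n}\int_H\mathcal L(\Gamma O)\,\mathbf 1\{F(\Gamma O)\ge t-K\epsilon\sqrt n\}\,dO .$$
Now average over $\Gamma$. Each $\Gamma O$ has the law of $\Gamma$, and the factor $\mathcal L$ turns that law into the law of $Y'$. Thus $\mathcal I\le2e^{K\epsilon n}\Pr_{Y'}[F(Y')\ge t-K\epsilon\sqrt n]$, which proves (13).

For (i), take $F=\sqrt n\|PV\|_F$, which is constant as a function of $Y$, and $t=\eta\sqrt n$. By Lemma 3, the right side of (13) is at most $e^{o(n)-\Omega(n)}$.

For (ii), recall that a Gaussian convolution of a compactly supported measure satisfies a logarithmic Sobolev inequality [7]. By tensorization and Herbst's argument [18],
$$\Pr_{Y'}\bigl[F(Y')\ge\mathbf EF(Y')+\eta\sqrt n\bigr]\le e^{-\Omega(n)}$$
for each fixed $\eta>0$, uniformly in the transcript. Apply (13) to $F-\mathbf E_{Y'}F(Y')$. □

*Proof of Theorem 1.* We show by induction that $\Delta(Y)=o_P(\sqrt n)$ under $\mathbb P$ at every stage. Initially $\Delta$ is deterministic, and Lemma 5(i) applies. Suppose the claim holds at some stage, and let $\Delta'$ and $\Pi'$ refer to the next one.

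In a moment round, $\Delta'$ depends only on the new partition and the old vectors $X^Tu$. It is therefore determined by the old transcript. Lemmas 6(ii) and 5(i) give $\Delta'(Y)=o_P(\sqrt n)$.

In a projection round, $\Delta_2$ does not change. The column space of $X\Pi'$ is spanned by the vectors $X_S\mathbf 1$ and $X_SX_S^Tu$, over the cells $S$ and the old and new directions $u$. These $o(d)$ vectors are known before the new answers arrive. If $P'$ projects onto their span, Lemma 6(i) gives
$$\|Y\Pi'\|_F=\|V^TP'X\Pi'\|_F\le\|P'V\|_F\,\|X\|=o_P(\sqrt n),$$
since $\|X\|=O_P(\sqrt n)$. This completes the induction.

At the last stage, Lemma 6(i) gives the first part of (1). For the second part, the labels are independent given $(V,X)$, and sample $j$ has label $i$ with probability $\phi_i(y_j)$, where
$$\phi_i(y)\propto w_i\exp\bigl((\sqrt a\langle\zeta_i,y\rangle-a\|\zeta_i\|^2/2)/\nu\bigr).$$
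Each $\phi_i$ is Lipschitz and has mean $w_i$ under $p$. Apply Lemma 6(ii) to $F(Y)=n^{-1/2}|\sum_{j\in J}(\phi_i(y_j)-w_i)|$, for which $\mathbf EF(Y')\le1$. This gives $\sum_{j\in J}\phi_i(y_j)=w_i|J|+o_P(n)$. By conditional independence, $|J\cap J_i|$ differs from this sum by $O_P(\sqrt n)$. □

### 4.3 Other Algorithms

The next proof adapts the low-degree calculations for spiked and non-Gaussian models in [5, 21].

*Proof of Theorem 3.* The density of $p$ with respect to $N(0,I_r)$ is square integrable, because $0<\nu\le1$. Let $\sum_jf_j$ be its Hermite expansion by degree. Then $f_0=1$, $f_1=0$ and $f_2(y)=\theta(\|y\|^2-r)/2$.

Let $\xi=\|V^TV'\|_F$ and let $x$ be a standard Gaussian vector. Then
$$|\mathbf Ef_j(V^Tx)f_j(V'^Tx)|\le\|f_j\|^2\xi^j,$$
since this expectation is the quadratic form of $(V^TV')^{\otimes j}$ on the coefficient tensor of $f_j$. For $j=2$ it equals $\theta^2\xi^2/2$. Put
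$$\Phi(z)=1+\theta^2z^2/2+\sum_{j\ge3}\|f_j\|^2z^j,$$
and let $T(z)$ be the power series of $\Phi(z)^n$ truncated at degree $D$. Project the likelihood ratio of $X$ under $\mathbb P$ to $\mathbb Q$ onto polynomials of degree at most $D$. The squared norm of this projection is at most $\mathbf E\,T(\xi)$, so it suffices to bound that expectation.

Fix $\theta<\theta_1<\sqrt\gamma$, and choose $z_0>0$ so that $\Phi(z)\le e^{\theta_1^2z^2/2}$ on $[0,z_0]$. Then $T(z)\le e^{n\theta_1^2z^2/2}$ on that interval. For $z>z_0$ and $D\le\theta_1^2z_0^2n$,
$$T(z)\le(z/z_0)^D\,T(z_0)\le\exp\Bigl(\frac D2\Bigl(\frac{z^2}{z_0^2}-1\Bigr)+\frac{n\theta_1^2z_0^2}2\Bigr)\le e^{n\theta_1^2z^2/2}.$$
By (11), $\mathbf E\,e^{n\theta_1^2\xi^2/2}=O(1)$. □

For two equal weights, the following inequality makes the truncation unnecessary.

**Lemma 7.** *For $t\ge3$ and $|z|<1$,*
$$\Psi(z):=(1-z^2)^{-1/2}\exp\Bigl(-\frac{tz^2}{1-z^2}\Bigr)\cosh\frac{tz}{1-z^2}\ \le\ (1-z^2)^{-(t-1)^2/2}.$$

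*Proof.* Both sides are even and equal 1 at zero. For $z>0$, the logarithmic derivative of the right side minus that of the left is $tG(t)/(1-z^2)^2$, where
$$G(t)=2z+(t-2)z(1-z^2)-(1+z^2)\tanh\frac{tz}{1-z^2}.$$
The function $G$ is convex for $t\ge0$, so it suffices to show $G(2)\le0\le G(3)$.

The first inequality follows from $2z/(1+z^2)=\tanh(2\operatorname{artanh}z)$ and $\operatorname{artanh}z\le z/(1-z^2)$.

For the second, if $z\ge1/2$ then $\tanh\le1$ gives $G(3)\ge(1-z)(z^2+2z-1)\ge0$. If $z\le1/2$, we use $\tanh^2x\le x^2/(1+2x^2/3)$. This is equivalent to $(1-x^2/3)\sinh^2x\le x^2$, which follows by comparing Taylor coefficients. With $y=z^2\le1/4$, it then suffices that
$$(3-y)^2(1+4y+y^2)-9(1+y)^2=12y-23y^2-2y^3+y^4\ge0,$$
which holds. □

*Proof of Theorem 4.* Here $V$ is a unit vector $v$, and the labels are signs $\chi_j$. Put $t=a/(1-\nu)$, $q=\langle v,v'\rangle$ and $z=(1-\nu)q$. By Mehler's formula, the one-sample likelihood ratios for $(v,\chi)$ and $(v',\chi')$, with respect to $N(0,I)$, have inner product
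$$(1-z^2)^{-1/2}\exp\Bigl(\frac{t(\chi\chi'z-z^2)}{1-z^2}\Bigr).$$
Averaging over the signs gives $\Psi(z)$. Since $|z|\le|q|$ and $(t-1)^2<\gamma$, Lemma 7 and (11) give $\mathbf E[q^2\Psi(z)^n]=O(1/d)$.

Let $L_v$ now be the likelihood ratio of the mixture sample to $\mathbb Q$, given $v$. By Cauchy–Schwarz,
$$\mathbf E_{\mathbb P}\|Pv\|^2=\mathbf E_{\mathbb Q}\bigl\langle P,\mathbf E_v[L_vvv^T]\bigr\rangle\le\bigl(o(d)\cdot\mathbf E[q^2\Psi(z)^n]\bigr)^{1/2}=o(1).$$
In the same way, for two distinct samples $j$ and $j'$,
$$\bigl|\mathbf E_{\mathbb P}[\chi_j\chi_{j'}\mathbf 1\{j,j'\in J\}]\bigr|^2\le\mathbf E\Bigl[\tanh^2\Bigl(\frac{tz}{1-z^2}\Bigr)\Psi(z)^n\Bigr]=O(1/d),$$
where we used $|z|\le1-\nu<1$. Hence $\sum_{j\in J}\chi_j=o_P(n)$, which is the second part of (1). □

**Remark.** Take $a=1$ and $\nu<\min\{1,\sqrt\gamma\}$ in Theorem 1. At exactly the separation of the example in [1], no constant number of samples per dimension is enough for any spectral algorithm. Recursion of bounded depth therefore cannot improve even the leading constant of that separation.

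**Remark.** We do not know whether Theorem 1 holds for polynomially many rounds. We also leave open whether Theorem 2 holds, with the same constant, for all distributions of bounded covariance.
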